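# Limits of Relaxation by Violated Rows in the Simultaneous Projections Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the simultaneous projections method for possibly inconsistent linear inequalities in $\mathbb R^n$, when the relaxation parameter is an arbitrary positive function of the matrix $H=\sum\lambda_i a^i(a^i)^T$ formed from the normalized rows violated at the current iterate. For $n\ge2$, convergence to a least squares solution on every system forces the parameter to be at most $C/(\|H\|+1-\operatorname{tr}H)$, where $C$ is an absolute constant. This order is exact, and the best $C$ is at least $3$. We also determine the exact loss incurred by the Censor–Elfving parameters $\alpha/\operatorname{tr}H$ and $\alpha/\|H\|$, $0<\alpha<2$. For $n\geq2$, the worst-case ratio of the infimum of the least squares function along the iterates to its minimum is $4/(2-\alpha)^2$.

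## 1. INTRODUCTION

The simultaneous projections method moves a point toward a weighted mean of its projections on finitely many half spaces. De Pierro and Iusem [9] proved that, with relaxation parameters in a compact subset of $(0,2)$, it converges to a weighted least squares solution whether or not the system is consistent.

Satisfied inequalities take up weight without contributing to the step, so the method slows down when few inequalities are violated. Censor and Elfving [4] compensate by scaling the step according to the violated rows alone. The resulting parameter can be arbitrarily large, yet their method converges on consistent systems. At the end of [9] it is conjectured that the result for inconsistent systems carries over to this scheme.

The closest later result that we know is a local convergence theorem of Iusem and De Pierro [12] for a method of this type. The standard global theorems keep the parameter below $2$ [7], or below a spectral bound computed from all the rows [5]; see the survey [6]. On the other hand, suitable schedules allow gradient descent to take steps far beyond the classical bound [10]. Thus a long step does not in itself prevent convergence.

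In this paper we consider all rules that compute the parameter from the matrix $H$ of the violated rows, using neither the residuals nor earlier iterates. No continuity or monotonicity is required. Put $\rho=\|H\|$ and $\mu=\operatorname{tr}H$, so that $1-\mu$ is the weight of the satisfied inequalities. On consistent systems, parameters below $2/\rho$ are safe. We prove that for general systems in dimension $n\ge2$ the largest safe parameter has exact order

$$\frac1{\rho+1-\mu},$$

with constants independent of the dimension (Theorem 1). The weight of the satisfied inequalities therefore cannot be discounted. In particular, every unbounded function of $\mu$ alone, or of $\rho$ alone, fails on some system, however slowly it grows. This excludes the conjectured extension, even after damping by an arbitrarily small fixed factor. We do not find the best constant in Theorem 1, but we show that it is at least $3$.

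Our second result measures the failure exactly. For $n\ge2$ and $0<\alpha<2$, the parameters $\alpha/\mu$ and $\alpha/\rho$ approximate the least squares value within the factor $4/(2-\alpha)^2$, and within no smaller factor (Theorem 2). The upper estimate adapts a known argument for subgradient steps with an underestimated optimal value [1, 13]. The new part is the matching example.

Both theorems rest on a planar construction. Half planes with rapidly decreasing weights lead the iterates along a spiral, back to the place where a long step was taken. Two dimensions are needed: on the line, the parameter $\alpha/\mu$ gives convergence for every $\alpha<1$.

## 2. THE ALGORITHM

We are given inequalities and weights

$$\langle a^i,x\rangle\le b_i,\qquad \|a^i\|=1,\qquad \lambda_i>0\quad(1\le i\le r),\qquad \sum_i\lambda_i=1. \tag{1}$$

Write $t_+=\max\{t,0\}$ and $d_i(x)=(\langle a^i,x\rangle-b_i)_+$. The projection on the $i$th half space is $P_ix=x-d_i(x)a^i$. Set

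$$P=\sum_i\lambda_iP_i,\qquad g(x)=x-Px=\sum_i\lambda_id_i(x)a^i,\qquad f(x)=\sum_i\lambda_id_i(x)^2 .$$

The function $f$ attains its minimum $f^*$, and its set of minimizers is $F=\{x:g(x)=0\}$ [9, Theorem 1 and Proposition 2].

The violated rows at $x$ determine

$$I(x)=\{i:d_i(x)>0\},\qquad H(x)=\sum_{i\in I(x)}\lambda_i\,a^i(a^i)^T .$$

Let $\mathcal H_n$ be the set of nonzero symmetric positive semidefinite $n\times n$ matrices of trace at most $1$. For $H\in\mathcal H_n$ let

$$\mu(H)=\operatorname{tr}H,\qquad \rho(H)=\|H\|,\qquad \delta(H)=\rho(H)+1-\mu(H),$$

where $\|H\|$ is the largest eigenvalue. We abbreviate $\mu(H(x))$ to $\mu(x)$, and likewise for $\rho$ and $\delta$. A *rule* is any function $\Phi:\mathcal H_n\to(0,\infty)$.

**ALGORITHM.** Given $x^0\in\mathbb R^n$, put

$$x^{k+1}=x^k+\omega_k(Px^k-x^k), \tag{2}$$

with $\omega_k=\Phi(H(x^k))$. If $H(x^k)=0$, put $x^{k+1}=x^k$.

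A rule is *universal* if (2) converges to a point of $F$ for every system (1) in $\mathbb R^n$, every choice of weights, and every $x^0$. We call $\alpha/\mu$ and $\alpha/\rho$ the *Censor–Elfving rules*.

Two conventions apply to all our examples. First, if the listed weights add up to less than $1$, the remainder is assigned to an inequality that holds throughout the region visited. Second, any inequality may be listed twice with half its weight. This changes none of $P$, $f$, $H$. Hence a special provision for the case $|I(x)|=1$ has no effect on the negative results.

## 3. AUXILIARY RESULTS

The first lemma is a form of the usual inequalities for smooth convex functions. Let

$$D(x,y)=\sum_i\lambda_i\,(d_i(x)-d_i(y))^2 .$$

**LEMMA 1.** *For $x,y\in\mathbb R^n$ and $z\in F$,*

$$f(x)\ge f(y)+2\langle g(y),x-y\rangle+D(x,y), \tag{3}$$

$$\langle g(x),x-z\rangle\ge D(x,z), \tag{4}$$

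$$\|g(x)-g(y)\|^2\le L\,D(x,y), \tag{5}$$

*where $L$ may be any of $1$, $\delta(x)$, $\rho(x)+\rho(y)$.*

*Proof.* For real $s,t$,

$$s_+^2-t_+^2-2t_+(s-t)-(s_+-t_+)^2=2t_+(s_+-s)\ge0 .$$

Summing over the inequalities gives (3). Adding (3) for the pairs $(x,z)$ and $(z,x)$ gives (4). By the Cauchy–Schwarz inequality, (5) holds with $L$ equal to the norm of $\sum_{i\in I(x)\cup I(y)}\lambda_ia^i(a^i)^T$. Each of the three stated numbers bounds this norm. ∎

**LEMMA 2.** *Let $H$ be symmetric positive semidefinite, let $c$ belong to its range, and let $B$ be a bounded set. There are weighted inequalities, all violated throughout $B$, whose total weight is $\operatorname{tr}H$ and whose contributions to $H(x)$ and $g(x)$ on $B$ are $H$ and $Hx+c$.*

*Proof.* Choose an orthonormal eigenbasis. For each member $v$ with eigenvalue $\lambda>0$, take the two inequalities

$$\pm\big(\langle v,x\rangle+\langle v,c\rangle/\lambda\big)\le -M,$$

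each with weight $\lambda/2$. For large $M$ both are violated on $B$. Together they contribute $\lambda vv^T$ and $(\lambda\langle v,x\rangle+\langle v,c\rangle)v$. ∎

Oscillation along a line gives a first restriction on universal rules.

**LEMMA 3.** *If $n\ge2$ and $\Phi$ is universal, then for every $H\in\mathcal H_n$,*

$$\Phi(H)\,\big(\rho(H)+\min\{\rho(H),1-\mu(H)\}\big)<2 .$$

*Proof.* Write $\omega=\Phi(H)$, $\rho=\rho(H)$ and $s=\min\{\rho,1-\mu(H)\}$. Let $v$ be a unit eigenvector for $\rho$, and suppose that $\omega(\rho+s)\ge2$.

(i) *The case $\omega\rho\ge2$.* Use the inequalities in the proof of Lemma 2 with $c=0$, $M=1$, and an eigenbasis containing $v$. Give any remaining weight to an inequality that holds on the whole line $\mathbb Rv$. This line is invariant, and it meets $F$ only at $0$. In the coordinate $x=tv$, the iteration is

$$t\mapsto(1-\omega\rho)t\quad(|t|<1),\qquad t\mapsto t-\theta(t+\operatorname{sgn}t)\quad(|t|\ge1),$$

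where $\theta=\frac\rho2\Phi(H-\frac\rho2vv^T)$.

If $\theta=1$, the points $\pm1$ form a cycle. Otherwise the map is finite-to-one, so only countably many orbits reach $0$. No other orbit tends to $0$, because $|1-\omega\rho|\ge1$.

(ii) *The case $\omega\rho<2$.* Now $s>0$, and there is $d\in(1,2]$ with $\rho-s+sd=2/\omega$. Apply Lemma 2 to $H-svv^T$, with $c=0$, on the closed unit ball. Add the inequalities $\pm\langle v,x\rangle\le1-d$, each with weight $s$. The total weight is $\mu(H)+s\le1$. We have $H(\pm v)=H$ and $g(\pm v)=\pm(2/\omega)v$, so $\pm v$ form a cycle.

Both cases contradict universality. ∎

Lemma 3 does not exclude $\alpha/\rho$ with $\alpha<1$. For that we need to work in a plane.

Fix a unit vector $e$ in the plane. Consider points $p_0=-e,\ p_1,\dots,p_m=0$, and write $p_j-p_{j-1}=\ell_ju_j$ with $\ell_j>0$ and $\|u_j\|=1$. We call these points a *spiral* if

$$\langle u_j,p_k-p_j\rangle>0\quad(1\le j<k\le m),\qquad \langle u_m,e\rangle<0 . \tag{6}$$

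The first condition is a strict polygonal version of the self-contractedness of gradient curves [8]. Other planar counterexamples for convex minimization methods appear in [3]. The second condition says that the last edge makes an acute angle with the jump from $p_m$ back to $p_0$.

The vectors $u_j$ span the plane. Otherwise the first condition would make them all equal to $e$, contradicting the second. With $e=(0,1)$, an example is

$$p_0=(0,-1),\quad p_1=\tfrac1{20}(6,-3),\quad p_2=\tfrac1{20}(2,1),\quad p_3=(0,0). \tag{7}$$

For the sharp constant in Section 5 we need thinner spirals.

**LEMMA 4.** *For every $h\in(0,\frac12)$ there are a spiral and a point $z$ such that $\langle e,z\rangle=-h$ and $\langle u_j,z-p_j\rangle>0$ for all $j$.*

*Proof.* Let $e=(0,1)$, and choose $N\ge2$ with $h<\frac12-\frac1{2N}$. Put $t_j=-1+j/N$ and $\chi(t)=-t(1+t)/2$. For large $R$ take $z=(-R,-h)$ and

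$$p_j=\Big(\frac{\chi(t_j)}R,\ t_j\Big)\quad(0\le j<N),\qquad p_N=\frac{(3,0)}{R^2},\qquad p_{N+1}=\frac{(2,1)}{R^2},\qquad p_{N+2}=0 .$$

For $1\le j<N$ and $k>j$, as $R\to\infty$, the vector $u_j$ tends to $e$ and $p_k-p_j$ tends to a positive multiple of $e$. For large $R$ the vector $u_N$ has a negative first coordinate and a positive second one. It therefore makes acute angles with $(-1,1)$ and $(-1,0)$, the directions of $p_{N+1}-p_N$ and $p_{N+2}-p_N$. Finally, $u_{N+1}$ and $u_{N+2}$ have the directions $(-1,1)$ and $(-2,-1)$. This proves (6).

For $1\le j\le N$,

$$\lim_{R\to\infty}\langle p_j-p_{j-1},z-p_j\rangle=\chi(t_{j-1})-\chi(t_j)-\frac{h+t_j}N=\frac1N\Big(\frac12-\frac1{2N}-h\Big)>0 .$$

For the last two indices, $\langle u_j,z-p_j\rangle\to+\infty$. ∎

Given a spiral and a number $\gamma\in[1,2)$, define

$$s_j(y)=\ell_j/\gamma-\langle u_j,y-p_{j-1}\rangle,\qquad T_jy=y+\gamma s_j(y)u_j .$$

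Each $T_j$ is affine and nonexpansive, and $T_jp_{j-1}=p_j$. Also

$$s_j(y)=-\ell_j(1-1/\gamma)-\langle u_j,y-p_j\rangle . \tag{8}$$

Let $\Gamma$ be the polygonal path $p_0p_1\cdots p_m$ if $\gamma=1$, and its set of vertices if $\gamma>1$. In both cases

$$\max_j s_j(y)>0\qquad(y\in\Gamma\setminus\{0\}). \tag{9}$$

For $\sigma>0$ put

$$U_\sigma=\{y:\ \|y\|\le\sigma,\ s_j(y)\le0\text{ for all }j\}.$$

This set has nonempty interior, since $s_m(0)\le0$ and $s_j(0)<0$ for $j<m$.

The next lemma is the main tool. When $\gamma=1$ it allows almost arbitrary short steps, which lets us apply it to an unknown rule.

**LEMMA 5.** *Fix a spiral and $\gamma\in[1,2)$. For every sufficiently small $\sigma>0$ there is $\varepsilon_0>0$, depending only on the spiral, $\gamma$ and $\sigma$, with the following property.*

*Let $0<\varepsilon\le\varepsilon_0$, $0<\kappa\le\varepsilon^{m+1}$ and $\nu_*>0$. Let $q$ be a map of the plane such that $q(0)=-e$ and $y\mapsto y+q(y)$ is nonexpansive. Suppose that $y^0\in U_\sigma$ and that, whenever $\operatorname{dist}(y^k,\Gamma)\le1$,*

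$$y^{k+1}=y^k+\tau_k\Big(\sum_{j=1}^m\varepsilon^j s_j(y^k)_+\,u_j+\kappa\,q(y^k)\Big), \tag{10}$$

*where*

(a) *$\tau_k=1/\kappa$ if $y^k\in U_\sigma$;*

(b) *if $j$ is the least index with $s_j(y^k)>0$, then $\nu_k=\tau_k\varepsilon^j$ belongs to $[\nu_*,1]$ when $\gamma=1$, and to $[\gamma-8\varepsilon,\gamma]$ when $\gamma>1$.*

*Then $\operatorname{dist}(y^k,\Gamma)\le2\sigma$ for all $k$, and $\{y^k\}$ does not converge.*

*Proof.* The constants below do not depend on $\varepsilon$, $\kappa$, $\nu_*$ or $q$. When $j$ is the least violated index, (10) reads

$$y^{k+1}=y^k+\nu_k\big(s_j(y^k)u_j+\theta\,w_j(y^k)\big),\qquad 0<\theta\le\varepsilon . \tag{11}$$

For $j<m$ we have $\theta=\varepsilon$ and $w_j(y)=s_{j+1}(y)_+u_{j+1}+O(\varepsilon)$. For $j=m$ we have $\theta=\kappa/\varepsilon^m$ and $w_m=q$. Since $q$ is $2$-Lipschitz, there is a constant $M$ with $\|w_j\|\le M$ within distance $1$ of $\Gamma$.

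By (6) and (8), there is $c>0$ such that the following hold for all $j$, once $\sigma<\frac14$ and $\varepsilon$ are small enough:

(A) $s_j>0$ within $2\sigma$ of $p_{j-1}$.

(B) $s_i<0$ within $2\sigma$ of $p_j$ for $i<j$, and also for $i=j$ if $\gamma>1$.

(C) $\langle u_j,w_j\rangle\ge c$ within $2\sigma$ of $p_j$.

For (C) we use $\langle u_j,u_{j+1}\rangle>0$ when $j<m$, and $\langle u_m,-e\rangle>0$ when $j=m$.

*Claim.* There is a constant $K$ such that the following holds for small $\varepsilon$. If an iterate $y$ satisfies $\|y-p_{j-1}\|\le\frac32\sigma$ and $s_i(y)\le0$ for $i<j$, then some later iterate $y'$ satisfies

$$\|y'-T_jy\|\le K\sqrt\varepsilon,\qquad s_i(y')\le0\quad(i\le j),$$

and all iterates from $y$ to $y'$ lie within $2\sigma$ of $\Gamma$.

By (A), the least violated index at $y$ is $j$. If $\gamma>1$, the next iterate is $T_jy+O(\varepsilon)$ by (11). It lies within $2\sigma$ of $p_j$, and (B) proves the claim.

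Now let $\gamma=1$, so that $T_j$ is the orthogonal projection on the line $s_j=0$. Renumber the iterates so that $y^0=y$, and put $\xi_k=s_j(y^k)$. Thus $y^k=T_jy^k-\xi_ku_j$. Let $K'=2M(\max_i\ell_i+2+1/c)$. We show by induction, up to and including the first index with $\xi_k\le0$, that

$$\xi_0>\dots>\xi_k\ge-\sqrt\theta,\qquad \|T_jy^k-T_jy\|\le K'\sqrt\theta,\qquad s_i(y^k)\le0\quad(i<j). \tag{12}$$

For small $\varepsilon$, the first two assertions place $y^k$ within $2\sigma$ of the segment $[p_{j-1},p_j]$. If $\xi_k<\sqrt\theta$, they place it within $2\sigma$ of $p_j$.

Assume that (12) holds up to $k$ and that $\xi_k>0$. We may suppose $M\sqrt\theta\le\frac12$. By (11) and (C),

$$\xi_k-\xi_{k+1}=\nu_k\big(\xi_k+\theta\langle u_j,w_j(y^k)\rangle\big)\ge
\begin{cases}\nu_k\sqrt\theta/2&\text{if }\xi_k\ge\sqrt\theta,\\ \nu_kc\,\theta&\text{if }\xi_k<\sqrt\theta.\end{cases} \tag{13}$$

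Since $\nu_k\le1$, we also have $\xi_{k+1}\ge-M\theta\ge-\sqrt\theta$. This gives the first assertion for $k+1$.

Sum (13) separately over the two kinds of steps. As $\xi_0\le\ell_j+1$, we get

$$\sum_{l\le k}\nu_l\le\frac{2(\ell_j+2)}{\sqrt\theta}+\frac{2}{c\sqrt\theta}.$$

Step $l$ moves the projection $T_jy^l$ by at most $\nu_lM\theta$. The second assertion follows.

For $i\le j-2$, (B) shows that the affine function $s_i$ is negative within $2\sigma$ of the whole segment $[p_{j-1},p_j]$. It remains to treat $i=j-1$ when $j\ge2$. If $\xi_k\ge\sqrt\theta$, then for small $\varepsilon$

$$s_{j-1}(y^{k+1})-s_{j-1}(y^k)\le-\nu_k\big(\sqrt\theta\,\langle u_{j-1},u_j\rangle-M\theta\big)\le0 .$$

If $\xi_k<\sqrt\theta$, then $y^{k+1}$ lies within $2\sigma$ of $p_j$, and (B) applies. This completes the induction.

Because $\nu_k\ge\nu_*$, (13) forces $\xi_k\le0$ after finitely many steps. By (12), the first such iterate satisfies the claim with $K=K'+1$.

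*Return to $U_\sigma$.* The linear part of $T_j$ fixes the vectors orthogonal to $u_j$ and strictly shortens all others. Since the $u_j$ span the plane, $T_m\cdots T_1$ has Lipschitz constant $\zeta<1$. It maps $p_0$ to $0$. Choose $\varepsilon_0$ so small that, in addition to the requirements above,

$$mK\sqrt{\varepsilon_0}\le\sigma\min\{\tfrac12,1-\zeta\}.$$

An iterate $y\in U_\sigma$ is followed by $y+q(y)$, which lies within $\sigma$ of $p_0$. Apply the claim for $j=1,\dots,m$ in turn. This is legitimate because the $T_j$ are nonexpansive and the errors add up to at most $\sigma/2$. We arrive at an iterate that satisfies all the inequalities $s_j\le0$ and has norm at most $\zeta\sigma+mK\sqrt\varepsilon\le\sigma$.

Hence the sequence stays within $2\sigma$ of $\Gamma$ and visits $U_\sigma$ infinitely often. Each visit is followed by a step of length at least $1-2\sigma$. ∎

## 4. CONVERGENCE RESULTS AND THEIR LIMITS

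We first record a sufficient condition. It is the classical spectral step bound (compare [5]), since $\delta(x)$ bounds the norm of $\sum_{i=1}^r\lambda_ia^i(a^i)^T$.

**PROPOSITION 1.** *If $\Phi(H)\delta(H)<2$ for all $H\in\mathcal H_n$, then $\Phi$ is universal.*

*Proof.* We may assume that no iterate is feasible. For $z\in F$, (4) and (5) give

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\omega_k\Big(\frac2{\delta(x^k)}-\omega_k\Big)\|g(x^k)\|^2 .$$

On a given system $H(x)$ takes finitely many values. Hence the sequence is bounded and $g(x^k)\to0$. It has a cluster point in $F$, and its distance to that point is nonincreasing. So it converges to that point. ∎

Our main result is that this condition is necessary up to an absolute constant, at every matrix $H$.

**THEOREM 1.** *There is an absolute constant $C$ such that, for every $n\ge2$, every universal rule satisfies*

$$\Phi(H)\le\frac{C}{\|H\|+1-\operatorname{tr}H}\qquad(H\in\mathcal H_n).$$

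*If $\|H\|+\operatorname{tr}H\ge1$, the supremum of $\Phi(H)$ over all universal rules is exactly $2/\delta(H)$.*

*Proof.* The last statement follows from Lemma 3 and Proposition 1.

For the first, take the spiral (7), so that $m=3$, and let $\gamma=1$. Fix $\sigma$ and $\varepsilon\le\frac16$ for which Lemma 5 holds. These are absolute constants. We prove the bound with $C=2+\varepsilon^{-4}$.

Let $\Phi$ be universal and $H_0\in\mathcal H_n$. Put $\omega=\Phi(H_0)$ and $W=1-\mu(H_0)$. Lemma 3 gives $\omega\rho(H_0)<2$, so it suffices to prove $\omega W<\varepsilon^{-4}$. Suppose not, and set $\kappa=1/(\omega W)\le\varepsilon^4$.

Let $e$ be a unit eigenvector of $H_0$ for $\rho(H_0)$. Let $E$ be the plane spanned by $e$ and a second, orthogonal eigenvector. Place the spiral in $E$, and extend the functions $s_j$ to $\mathbb R^n$ by their defining formula. Form a system from two groups of inequalities:

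- those of Lemma 2 for $H_0$ and $c=e/\omega$, on the set of points within distance $1$ of $\Gamma$;
- the inequalities $s_j(x)\le0$, with weights $W\varepsilon^j$, for $j=1,2,3$.

Their total weight is at most $\mu(H_0)+2\varepsilon W<1$.

For $y\in E$ within distance $1$ of $\Gamma$,

$$Py-y=W\Big(\sum_{j}\varepsilon^js_j(y)_+u_j+\kappa q(y)\Big),\qquad q(y)=-e-\omega H_0y .$$

This vector belongs to $E$. Thus (2) has the form (10), with $\tau_k=W\omega_k$. The map $y\mapsto y+q(y)$ is nonexpansive because $\omega\rho(H_0)<2$.

On $U_\sigma$ we have $H(y)=H_0$, so $\tau_k=W\omega=1/\kappa$. This is condition (a).

Now let $j$ be the least index with $s_j(y)>0$, and put $H=H(y)$. Then $\rho(H)\ge W\varepsilon^j$. Since $\rho(H_0)<2/\omega=2\kappa W$,

$$\mu(H)+\rho(H)\le\mu(H_0)+\rho(H_0)+4\varepsilon W\le\mu(H_0)+6\varepsilon W\le1 .$$

Lemma 3, applied this time to $H$, gives $\Phi(H)\rho(H)<1$. Therefore $0<\Phi(H)W\varepsilon^j<1$. Only finitely many matrices $H$ occur, so condition (b) holds for some $\nu_*>0$.

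By Lemma 5, the algorithm fails to converge from every point of $U_\sigma$. This contradicts universality. ∎

**COROLLARY 1.** *Let $n\ge2$ and $\varphi:(0,1]\to(0,\infty)$. If $\varphi(t)>C$ for even one $t$, then neither $\varphi\circ\mu$ nor $\varphi\circ\rho$ is universal. In particular, the Censor–Elfving rules are not universal for any $\alpha>0$.*

*Proof.* A matrix in $\mathcal H_n$ of rank one and trace $t$ has $\mu=\rho=t$ and $\delta=1$. ∎

One might expect Theorem 1 to hold with $C=2$. It does not. As in the theory of long gradient steps [2, 10], a short step can pay for a long one. Here the matrix $H$ signals when the short step is needed.

**PROPOSITION 2.** *Let $2<\beta<3$. The rule equal to $\beta$ when $\rho(H)\le\frac3{10}$, and to $1$ otherwise, is universal in every dimension. Consequently the constant in Theorem 1 is at least $3$.*

*Proof.* Choose $\eta\in(\beta-2,1)$. Put $c(x)=\eta$ if $\rho(x)\le\frac3{10}$, and $c(x)=-\eta$ otherwise. Define

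$$V(x)=f(x)-f^*+c(x)\|g(x)\|^2 .$$

By (3) and (5), $\|g(x)\|^2\le f(x)-f^*$. Hence

$$(1-\eta)\|g(x)\|^2\le V(x)\le2(f(x)-f^*). \tag{14}$$

Let $y=x-\omega g(x)$ be the iterate following $x$. If (5) holds with a number $L\in(0,1]$, then (3) yields

$$L\,(V(x)-V(y))\ge(1+c(x)L)\|g(x)\|^2+2(\omega L-1)\langle g(x),g(y)\rangle+(1-c(y)L)\|g(y)\|^2 .$$

The right side is a positive definite form provided that

$$(\omega L-1)^2<(1+c(x)L)(1-c(y)L).$$

We check this in three cases.

- If $\rho(x)>\frac3{10}$, take $L=1$. The left side is zero.
- If $\rho(x)\le\frac3{10}<\rho(y)$, take $L=1$. The condition is $\beta-1<1+\eta$.
- If $\rho(x),\rho(y)\le\frac3{10}$, take $L=\frac35$. The condition is $3(\beta^2+\eta^2)<10\beta$, which follows from $(3\beta-1)(\beta-3)<0$.

So $V(x)-V(y)\ge c_0\|g(x)\|^2$ for a constant $c_0>0$.

Let $z$ be the point of $F$ nearest to $x$. The polyhedron $\{u:\langle a^i,u\rangle-b_i\le d_i(z)\text{ for all }i\}$ contains $z$ and is contained in $F$. Hoffman's theorem [11] bounds the distance to a nonempty polyhedron by the largest violation of its inequalities, times a constant depending only on their normals. Together with (4), it gives a constant $K$, depending only on the system and its weights, such that

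$$\|x-z\|^2\le K\,D(x,z)\le K\|g(x)\|\,\|x-z\| .$$

By (3), $f(x)-f^*\le2\|g(x)\|\,\|x-z\|\le2K\|g(x)\|^2$. In view of (14), $V(x^k)$ and $\|g(x^k)\|$ tend to zero geometrically. The steps are therefore summable, and the limit belongs to $F$.

The last assertion follows by evaluating the rule at a matrix of rank one and trace $\frac3{10}$. ∎

## 5. THE CASE OF THE CENSOR–ELFVING PARAMETERS

We now determine how well the Censor–Elfving rules minimize $f$. Fix $0<\alpha<2$, and consider (2) with any parameters satisfying

$$\frac{\alpha}{\mu(x^k)}\le\omega_k\le\frac{\alpha}{\rho(x^k)}\qquad\text{whenever }H(x^k)\ne0. \tag{15}$$

Within this interval the choice may depend on the residuals and on the past. The following estimate is obtained by the argument of [1, 13].

**PROPOSITION 3.** *Under (15), for every system, every $x^0$ and every $N\ge1$,*

$$\min_{0\le k<N}\sqrt{f(x^k)}\le\frac{2}{2-\alpha}\sqrt{f^*}+\frac{\operatorname{dist}(x^0,F)}{\sqrt{\alpha(2-\alpha)N}} .$$

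*Proof.* Let $z$ be the point of $F$ nearest to $x^0$. The Cauchy–Schwarz inequality gives $\|g(x)\|^2\le\rho(x)f(x)$ and

$$\langle g(x),x-z\rangle\ge\sum_i\lambda_id_i(x)\,(d_i(x)-d_i(z))\ge f(x)-\sqrt{f(x)f^*} .$$

Therefore

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\omega_k\sqrt{f(x^k)}\,\Big((2-\alpha)\sqrt{f(x^k)}-2\sqrt{f^*}\Big).$$

If the assertion failed, then, since $\omega_k\ge\alpha$, each of the first $N$ steps would reduce $\|x^k-z\|^2$ by more than $\|x^0-z\|^2/N$. This is impossible. ∎

**THEOREM 2.** *Let $n\ge2$ and $0<\alpha<2$. Every sequence satisfying (2) and (15) has*

$$\inf_k f(x^k)\le\frac4{(2-\alpha)^2}\,f^* .$$

*Conversely, for every $A<4/(2-\alpha)^2$ there are an inconsistent system in $\mathbb R^n$ with equal weights, and a nonempty open set of starting points, for which every such sequence satisfies $f(x^k)\ge Af^*$ for all $k$.*

*Proof.* The first assertion follows from Proposition 3. For the second it suffices to take $n=2$, since further coordinates can be left free.

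Choose $h\in(0,\frac12)$ and $\eta\in(0,\frac12)$ such that

$$\Big(\frac{1/\alpha-\eta}{1/\alpha-h}\Big)^2\ge A .$$

This is possible because the left side tends to $4/(2-\alpha)^2$ as $h\to\frac12$ and $\eta\to0$. Take the spiral and the point $z$ of Lemma 4, and put $\gamma=\max\{1,\alpha\}$.

By (9) and compactness, we can fix $c>0$ and a number $\sigma<\frac14$ admissible in Lemma 5 such that

$$\max_js_j(y)\ge c\qquad\text{whenever }\operatorname{dist}(y,\Gamma)\le2\sigma\text{ and }\|y\|\ge\eta. \tag{16}$$

Choose a positive rational $\varepsilon\le\min\{\varepsilon_0,\frac12,\alpha c^2\}$, and then $\kappa\in(0,\varepsilon^{m+1}]$ with $\alpha\kappa$ rational. Consider the system

$$s_j(y)\le0\ \text{ with weight }W\varepsilon^j\quad(1\le j\le m),\qquad \langle e,y\rangle\le-1/\alpha\ \text{ with weight }\lambda_0=W\alpha\kappa, \tag{17}$$

where $W$ normalizes the weights. They are rational, so repeating inequalities produces a system with equal weights and the same $P$, $f$ and $H$.

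The iteration has the form (10), with

$$\tau_k=W\omega_k,\qquad q(y)=-(1+\alpha\langle e,y\rangle)_+\,e .$$

The map $y\mapsto y+q(y)$ is a projection relaxed by $\alpha$, so it is nonexpansive. On $U_\sigma$ only the last inequality of (17) is violated. There (15) forces $\omega_k=\alpha/\lambda_0$, which is condition (a).

If $j$ is the least index with $s_j(y)>0$, then

$$W\varepsilon^j\le\rho(y)\le\mu(y)\le W\varepsilon^j(1+4\varepsilon).$$

Hence $\alpha/(1+4\varepsilon)\le\tau_k\varepsilon^j\le\alpha$, which gives condition (b) both for $\alpha\le1$ and for $\alpha>1$. By Lemma 5, every sequence starting in $U_\sigma$ stays within $2\sigma$ of $\Gamma$.

Let $y$ be one of its terms. If $\|y\|\le\eta$, the last inequality of (17) contributes at least $\lambda_0(1/\alpha-\eta)^2$ to $f(y)$. Otherwise (16) gives

$$f(y)\ge W\varepsilon^mc^2\ge W\varepsilon^{m+1}/\alpha\ge\lambda_0/\alpha^2 .$$

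Thus $f(x^k)\ge\lambda_0(1/\alpha-\eta)^2$ for all $k$. By the first assertion, this forces $f^*>0$.

On the other hand, (8) and Lemma 4 show that $s_j(z)<0$ for every $j$. So

$$f^*\le f(z)=\lambda_0(1/\alpha-h)^2 ,$$

and $f(x^k)\ge Af^*$ for all $k$. ∎

The same construction shows how much damping is needed for a given number of equally weighted inequalities. The threshold has order $1/r$.

**COROLLARY 2.** *Let $0<\alpha<2$, and use $r$ equal weights. If $\alpha r<2$, every sequence satisfying (2) and (15) converges to a point of $F$. There is an absolute constant $C'$ such that, if $\alpha r\ge C'$, some system of $r$ inequalities in the plane has a starting point from which no such sequence converges.*

*Proof.* At an infeasible point $\rho\ge1/r$, so $\alpha\le\omega_k\le\alpha r$. The first assertion is therefore covered by [9, Section 5].

Suppose $\alpha\le1$. Take the spiral (7) with $\gamma=1$, and fix admissible $\sigma$ and $\varepsilon=1/N$, where $N\ge2$ is an integer. Put $J=\lceil2/\alpha\rceil$. List the inequality $s_j\le0$ exactly $JN^{4-j}$ times for $j=1,2,3$, and list $\langle e,y\rangle\le-1/\alpha$ twice. This uses at most $11N^3/\alpha$ inequalities. Fill the remaining places with inequalities that hold within distance $1$ of $\Gamma$.

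In that region we obtain (17), with $W=JN^4/r$ and $\kappa=2/(\alpha JN^4)\le\varepsilon^4$. Lemma 5 applies as in the preceding proof.

If $1\le\alpha<2$, take the inequalities $\pm\langle e,y\rangle\le1-2/\alpha$, each listed twice, and let the others hold on the closed unit ball. Then $\pm e$ form a cycle. Thus $C'=11N^3$ serves in both cases. ∎

Finally, the restriction $n\ge2$ cannot be removed from either theorem.

**PROPOSITION 4.** *For $n=1$ and $0<\alpha<2$, the rule $\alpha/\mu$ is universal if and only if $\alpha<1$.*

*Proof.* For $\alpha\ge1$ use the cycle just described.

Let $\alpha<1$, and fix $z\in F$. The function $g$ is nondecreasing and vanishes at $z$, so every nonzero step is directed toward $z$. If only finitely many steps jump over $z$, the sequence is eventually monotone and bounded. Its limit belongs to $F$ because $\omega_k\ge\alpha$.

Otherwise, let $x\to y$ and $x'\to y'$ be two consecutive steps among those that jump over $z$. Then $z$ lies between $x$ and $x'$, and $|x'-z|\le|y-z|$. An inequality violated between $x$ and $x'$ is violated at one of these two points. Hence $g$ has Lipschitz constant at most $\mu(x)+\mu(x')$ on that interval, and

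$$|y-z|\le\Big(\alpha\,\frac{\mu(x)+\mu(x')}{\mu(x)}-1\Big)|x-z|\le\alpha\frac{\mu(x')}{\mu(x)}|x-z| .$$

In the same way, $|y'-z|\le\alpha\,\dfrac{\mu(x)}{\mu(x')}\,|x'-z|$. Therefore $|y'-z|\le\alpha^2|x-z|$.

The steps that do not jump over $z$ do not increase the distance to $z$, and a jump multiplies it by at most $1/\min_i\lambda_i$. It follows that $x^k\to z$. ∎

Two questions remain open: the best constant in Theorem 1, and the extension of that theorem to rules that also use the residuals $d_i(x)$.
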